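# Variance Reduced Policy Evaluation without Strong Concavity or Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation with a smooth nonlinear value function can be written as a finite-sum primal-dual problem over $m$ transitions. Wai et al. showed that $O(m/\epsilon)$ oracle calls find an $\epsilon$-stationary point, provided that the dual problem is strongly concave and the iterates stay bounded. We remove both conditions. We assume that the temporal-difference errors are bounded and that the value function has a bounded gradient and a bounded, Lipschitz Hessian.

Let $\mu\ge0$ be a lower bound on the Gram matrix of the value gradients on their common span; $\mu=0$ is always allowed. Our algorithm finds an $\epsilon$-stationary point with
$$O\Big(\frac{1}{\sqrt{\mu+\epsilon}}\Big(\frac{\sqrt m}{\epsilon}+\frac{m}{\sqrt\epsilon}\Big)\Big)$$
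single-transition oracle calls in expectation. Some calls return a Hessian, but the bound on their number is of lower order as $\epsilon\to0$. For $m\le1/\epsilon$ and small $\mu+\epsilon$, we prove a matching lower bound for all randomized algorithms, on constrained high-dimensional instances. In this range, the oracle complexity without strong concavity is $\Theta(\sqrt m\,\epsilon^{-3/2})$.

## 1 Introduction

Policy evaluation estimates the value function of a fixed policy from observed transitions. With a smooth nonlinear approximation, a standard objective is the mean squared projected Bellman error (MSPBE) of Maei et al. [2]. Wai, Hong, Yang, Wang and Tang [1] wrote its empirical version as a non-convex primal-dual finite sum. Their main theorem states that the nPD-VR algorithm reaches squared stationarity residual $\epsilon$ in $O(m/\epsilon)$ calls.

That theorem needs two restrictive hypotheses. The first is that the Gram matrix of the value gradients is at least $\mu I$ for some $\mu>0$. This matrix has rank at most $m$, so the hypothesis fails whenever there are more parameters than transitions. When it holds, the rate hides a polynomial in $1/\mu$. The second hypothesis is that the iterates stay in a compact set. It is needed because the primal smoothness constant can grow quadratically with the dual variable.

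Under smoothness and boundedness conditions on the value function and rewards alone, we prove the following.

- **An upper bound without either hypothesis.** Our algorithm uses $O(\sqrt m\,\epsilon^{-3/2}+m/\epsilon)$ calls in expectation, with no condition on the Gram matrix (Theorem 1). A call evaluates one transition and may return a Hessian. If only Hessian-vector products are available, the leading term as $\epsilon\to0$ is unchanged for fixed $m$ and dimension.
- **A faster rate under strong concavity.** If $\mu>0$, the leading term is $\sqrt{m/\mu}/\epsilon$, with no further dependence on $\mu$ hidden in a smoothness constant. The same leading term holds for stationarity of the MSPBE itself (Corollary 1).
- **A matching lower bound.** For $m\le1/\epsilon$ and small $\mu+\epsilon$, Theorem 1 is optimal among dimension-free bounds for the constrained problem (Theorem 2). In particular, the rate $O(m/\epsilon)$ survives the removal of strong concavity exactly when $m\epsilon$ is bounded away from zero.

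**Related Work.** Qiu et al. [3] treat the online problem without assuming bounded iterates, but they assume strong concavity and a globally Lipschitz gradient. Na and Lee [4] study singular problems with linear approximation.

For general finite-sum non-convex strongly concave problems with smoothness $L$, condition number $\kappa$ and unit initial gap, the bounds of [5, 6] were sharpened by Zhou [7] to
$$\widetilde O\big(m+\min\{\sqrt m\,\kappa,\ m^{3/4}\sqrt\kappa\}\,L/\epsilon\big).\tag{1}$$
This is near-optimal for that class under averaged smoothness and the primal-gradient criterion [7, 8]. Khan and Xu [9] obtain a $\sqrt m\,\kappa$ dependence for the primal-dual residual on a compact dual domain. The bounds for merely concave problems in [10] depend on the dual diameter and on a joint smoothness constant, neither of which is finite here in general. We go below (1) by using the least-squares structure of policy evaluation.

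Several of our ingredients are known:

- The recursive estimator is that of SARAH and SPIDER [11, 12].
- Linearizations at a snapshot serve as control variates in prox-linear methods [13], and Hessians are reused across steps in [14].
- Eliminating the dual variable is variable projection [15], and a ridge penalty on it appears in [16].
- The lower bound uses a gated chain as in [17] and a smooth indicator of the current stage as in [18]. The idea of making every stage cost $\Omega(m)$ calls is from Peng, Tang and Jia [19].

The main new step concerns the error of the dual gradient estimator. We regard it as a linear perturbation of the objective, and at a full pass we clip it instead of resetting it to zero.

## 2 Primal-Dual Formulation of Policy Evaluation

We observe states $s_1,\dots,s_{m+1}$ and rewards $r_1,\dots,r_m$. The discount factor is $\gamma\in[0,1)$. The value function $V_\theta$ has its parameter in a nonempty closed convex set $\Theta\subseteq\mathbb R^d$. Put
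$$\delta_i(\theta)=r_i+\gamma V_\theta(s_{i+1})-V_\theta(s_i),\qquad g_i(\theta)=\nabla V_\theta(s_i),\qquad H_i(\theta)=\nabla^2V_\theta(s_i).$$
The problem of [1] is $\min_{\theta\in\Theta}\max_{w\in\mathbb R^d}\mathcal L(\theta,w)$, where $\mathcal L=\frac1m\sum_i\mathcal L_i$ and
$$\mathcal L_i(\theta,w)=\delta_i\,g_i^\top w-\tfrac12(g_i^\top w)^2=\tfrac12\delta_i^2-\tfrac12\rho_i^2,\qquad \rho_i:=\delta_i-g_i^\top w.\tag{2}$$
The MSPBE is $J(\theta)=\max_w\mathcal L(\theta,w)$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 1.** For every observed state $s$, the map $\theta\mapsto V_\theta(s)$ is $C^2$ near $\Theta$. On $\Theta$, we have $|\delta_i|\le1$, $\|\nabla V_\theta(s)\|\le\frac12$ and $\|\nabla^2V_\theta(s)\|\le\frac12$, and $\nabla^2V_\theta(s)$ is $\frac12$-Lipschitz.

The constants are a normalization, since multiplying $V$ and the rewards by $a$ multiplies $\mathcal L$ by $a^2$. After such a scaling, every $C^3$ model on a compact $\Theta$ satisfies Assumption 1.

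Let $G(\theta)=\frac1m\sum_ig_i(\theta)g_i(\theta)^\top$ and $U=\operatorname{span}\{g_i(\theta):i\le m,\ \theta\in\Theta\}$. The algorithm is given a number $\mu\in[0,1]$ such that
$$u^\top G(\theta)u\ge\mu\|u\|^2\qquad\text{for all }u\in U,\ \theta\in\Theta.\tag{3}$$
It need not know $U$. Condition (3) is vacuous for $\mu=0$. For $\mu>0$ it follows from the strong concavity assumed in [1].

**Oracle.** A *gradient call* at $(i,\theta,v)$, with $\theta\in\Theta$, returns $\delta_i(\theta)$, $\nabla\delta_i(\theta)$, $g_i(\theta)$ and $H_i(\theta)v$. These are the quantities from which $\nabla\mathcal L_i(\theta,v)$ is assembled. A *Hessian call* also returns $H_i(\theta)$. It can be replaced by $d$ gradient calls.

**Stationarity.** Let $\Pi_\Theta$ be the projection onto $\Theta$ and $N_\Theta$ its normal cone. The measure used in [1] is
$$\mathcal G_\beta(\theta,w)=\beta^{-2}\big\|\theta-\Pi_\Theta(\theta-\beta\nabla_\theta\mathcal L(\theta,w))\big\|^2+\|\nabla_w\mathcal L(\theta,w)\|^2,\qquad\beta>0.$$
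We also use
$$\mathcal G_0(\theta,w)=\operatorname{dist}\big(0,\nabla_\theta\mathcal L(\theta,w)+N_\Theta(\theta)\big)^2+\|\nabla_w\mathcal L(\theta,w)\|^2.$$
The projection is nonexpansive, and $\theta=\Pi_\Theta(\theta+\beta\mathbf n)$ for $\mathbf n\in N_\Theta(\theta)$. Hence $\mathcal G_\beta\le\mathcal G_0$ for every $\beta>0$.

## 3 Variance Reduction with a Retained Dual Error

The algorithm has a primal tolerance $\eta$ and a dual tolerance $\nu$. We require
$$0<\nu\le\eta\le1,\qquad \nu R^2\ge\eta,\qquad\text{where }R:=\max\{\mu,\nu^2\}^{-1/2}.\tag{4}$$
Note that $1\le R\le1/\nu$, so $\nu=\eta$ is always admissible. For a small universal constant $c\in(0,\frac14]$, set
$$b=\lceil\sqrt m\rceil,\qquad T=\max\Big\{1,\Big\lfloor\frac{\min\{1,\sqrt{b\nu}\}}{\eta}\Big\rfloor\Big\},\qquad t=\frac{c\eta}{R},\qquad\alpha=\frac{c}{2R^2}.\tag{5}$$

At an *anchor* $\tilde\theta$, we use $m$ Hessian calls to form the linearizations
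$$\hat\delta_i(\theta)=\delta_i(\tilde\theta)+\nabla\delta_i(\tilde\theta)^\top(\theta-\tilde\theta),\qquad\hat g_i(\theta)=g_i(\tilde\theta)+H_i(\tilde\theta)(\theta-\tilde\theta).$$
Substituting them in (2) defines $\hat\rho_i$, $\hat{\mathcal L}_i$ and $\hat{\mathcal L}$, which can be evaluated without further calls. Only the remainders $E_i=\mathcal L_i-\hat{\mathcal L}_i$, with average $E$, have to be sampled.

For $F\in\{\mathcal L,\hat{\mathcal L}\}$, define
$$\Phi_F(\theta,\xi)=\max_w\Big\{F(\theta,w)+\langle\xi,w\rangle-\frac{\nu^2}2\|w\|^2\Big\}.\tag{6}$$
The unique maximizer $w_F(\theta,\xi)$ solves a linear system. We have $\nabla_\theta\Phi_F=\nabla_\theta F(\theta,w_F)$ and $\nabla_\xi\Phi_F=w_F$. We abbreviate $\Phi=\Phi_{\mathcal L}$.

The algorithm maintains a pair $z_k=(\theta_k,w_k)$ and an estimate $(p_k,q_k)$ of $\nabla E(z_k)$. The operation $\mathrm{Refresh}(\theta,\xi)$ costs $O(m)$ gradient calls and returns
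$$z=(\theta,w_{\mathcal L}(\theta,\xi)),\qquad p=\nabla_\theta E(z),\qquad q=\nabla_wE(z)+\xi.$$

**Algorithm 1.** Place the anchor at any $\theta_0\in\Theta$ and set $(z_0,p_0,q_0)=\mathrm{Refresh}(\theta_0,0)$. Round $k=0,1,\dots$ proceeds as follows.

1. *Model descent (no oracle calls).* Let $M_k(\theta)=\Phi_{\hat{\mathcal L}}(\theta,q_k)+\langle p_k,\theta\rangle$. Start from $x=\theta_k$ and compute $x^+=\Pi_\Theta(x-\alpha\nabla M_k(x))$.
   - If $\|x^+-\theta_k\|\ge t$, let $\theta_{k+1}$ be the point of $[x,x^+]$ at distance $t$ from $\theta_k$. The round is *long*.
   - Otherwise, if $\|x^+-x\|\le\alpha\eta$, let $\theta_{k+1}=x^+$ and $\mathbf n_k=(x-x^+)/\alpha-\nabla M_k(x)\in N_\Theta(\theta_{k+1})$. The round is *short*.
   - Otherwise, set $x\leftarrow x^+$ and repeat.

2. *Sampling step.* This step is taken if the round is long and neither $b$ nor $T$ divides $k+1$. Set $w_{k+1}=w_{\hat{\mathcal L}}(\theta_{k+1},q_k)$. Draw independent uniform indices $i_1,\dots,i_b$ and set
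$$(p_{k+1},q_{k+1})=(p_k,q_k)+\frac1b\sum_{l=1}^b\big(\nabla E_{i_l}(z_{k+1})-\nabla E_{i_l}(z_k)\big).$$

3. *Checkpoint.* This step is taken in all other cases. Use full passes to compute $\xi_k=q_k-\nabla_wE(z_k)$ and $\bar w=w_{\mathcal L}(\theta_{k+1},\xi_k)$.
   - If the round is short, $\|\xi_k\|\le2\nu$ and $\|\nabla_\theta\mathcal L(\theta_{k+1},\bar w)+\mathbf n_k\|\le4\eta$, **return** $(\theta_{k+1},\bar w)$.
   - Otherwise, move the anchor to $\theta_{k+1}$ if $T$ divides $k+1$. Let $\xi_{k+1}$ be the projection of $\xi_k$ onto $\{\|\xi\|\le\nu\}$, and set $(z_{k+1},p_{k+1},q_{k+1})=\mathrm{Refresh}(\theta_{k+1},\xi_{k+1})$.

### 3.1 Finite-Time Convergence and Optimality

All constants hidden in $O(\cdot)$ are universal.

**Theorem 1.** Suppose that Assumption 1 holds and that $\mu\ge0$ satisfies (3). Let $0<\epsilon\le1$ and $\eta=\nu=\sqrt\epsilon/9$. Algorithm 1 stops almost surely, and its output satisfies $\mathcal G_0\le\epsilon$. The expected total number of calls is
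$$O\Big(\frac1{\sqrt{\mu+\epsilon}}\Big(\frac{\sqrt m}\epsilon+\frac m{\sqrt\epsilon}\Big)\Big).\tag{7}$$
The expected number of Hessian calls is
$$O\Big(\frac1{\sqrt{\mu+\epsilon}}\Big(\frac{m^{3/4}}{\epsilon^{3/4}}+\frac m{\sqrt\epsilon}\Big)\Big).\tag{8}$$

**Corollary 1.** Suppose that Assumption 1 holds and that $G(\theta)\succeq\mu I$ on $\Theta$, with $\mu>0$. For $0<\epsilon\le1$ and suitable $\eta,\nu$, Algorithm 1 returns $\theta$ with $\operatorname{dist}(0,\nabla J(\theta)+N_\Theta(\theta))^2\le\epsilon$. The expected number of calls is
$$O\Big(\frac{\sqrt m}{\sqrt\mu\,\epsilon}+\frac{m^{3/4}}{\mu\,\epsilon^{3/4}}+\frac m{\sqrt{\mu\epsilon}}\Big).$$
The last two terms bound the expected number of Hessian calls.

**Theorem 2.** There is a universal $c_0>0$ with the following property. Let $\gamma\in[0,1)$, $\mu\ge0$ and $\epsilon>0$, and suppose that
$$\mu+\epsilon\le c_0,\qquad 2\le m\le\frac{c_0}{\epsilon(\mu+\epsilon)}.$$
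There are a dimension $d$ and a compact box $\Theta\subset\mathbb R^d$ such that every randomized algorithm making at most
$$\frac{c_0\sqrt m}{\epsilon\sqrt{\mu+\epsilon}}$$
gradient or Hessian calls fails on some instance satisfying Assumption 1 and (3). Precisely, with probability at least $9/10$, its output has $\mathcal G_\beta>\epsilon$ for every $0\le\beta\le\sqrt{\mu+\epsilon}$.

Stopping an algorithm at this budget shows that the same order bounds the expected cost of any algorithm whose output is always $\epsilon$-stationary. Thus, for $\mu+\epsilon\le c_0$ and $2\le m\le1/\epsilon$, the dimension-free complexity is
$$\Theta\Big(\frac{\sqrt m}{\epsilon\sqrt{\mu+\epsilon}}\Big).$$

**Comparison with earlier rates.** Suppose that $G\succeq\mu I$ with $\mu>0$. The dual solution can have norm of order $\mu^{-1/2}$, and $\nabla^2_{\theta\theta}\mathcal L$ contains the term $-\frac1m\sum_i(H_iw)(H_iw)^\top$. Even after restricting and rescaling $w$, both $L$ and $\kappa$ can therefore be of order $1/\mu$. The leading term of (1) then reads
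$$\min\{\sqrt m\,\mu^{-2},\ m^{3/4}\mu^{-3/2}\}/\epsilon,$$
compared with $\sqrt m\,\mu^{-1/2}/\epsilon$ here. The whole of (7) is at most of that order for $m\le\mu^{-3}/\epsilon$. For larger $m$, the general bound can be better.

The improvement persists with gradient calls only. We have $d\mu\le\operatorname{tr}G\le1$, so a Hessian call costs at most $1/\mu$ gradient calls. For $m\le1/\epsilon$, Theorem 1 then gives a total of $O(\sqrt{m/\mu}/\epsilon+m^{3/4}\mu^{-3/2}\epsilon^{-3/4})$.

**Scope.** The results count oracle calls, and we make no claim about running time. Algorithm 1 stores $m$ Hessians and solves a linear system in each model step. It uses the form (2), whereas the proof in [1] applies to general saddle functions. In the instances of Theorem 2, the box fixes one coordinate and $G$ has rank one. Optimality in $\mu$ therefore refers to condition (3), and not to the subclass $G\succeq\mu I$.

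### 3.2 Proof Outline and Key Lemmas

Throughout, Assumption 1 and (3)–(5) hold. The letter $C$ and the symbol $\lesssim$ denote universal constants that do not depend on $c\le\frac14$.

Put $\tau=RTt=c\eta T\le c$. Each round moves $\theta$ by at most $t$. Hence all points visited under an anchor $\tilde\theta$ lie in
$$B=\{\theta\in\Theta:\|\theta-\tilde\theta\|\le\tau/R\}.$$
On $U$, define the norm $|w|_\circ^2=w^\top G(\tilde\theta)w+\nu^2\|w\|^2$, and let $|\cdot|_*$ be its dual norm. By (3),
$$\|w\|\le R|w|_\circ,\qquad|\xi|_*\le R\|\xi\|\qquad(w,\xi\in U).\tag{9}$$
Finally, let
$$Z=B\times\{w\in U:|w|_\circ\le5\},\qquad D(z,z')=R\|\theta-\theta'\|+|w-w'|_\circ.$$

The first lemma replaces the assumption of bounded iterates.

**Lemma 1.** Let $F\in\{\mathcal L,\hat{\mathcal L}\}$, let $z=(\theta,w)$ and $z'=(\theta',w')$ lie in $Z$, and let $\xi\in U$ satisfy $\|\xi\|\le2/R$. Then $(\theta,w_F(\theta,\xi))\in Z$, and
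$$|w-w_F(\theta,\xi)|_\circ\le2\,|\nabla_wF(z)+\xi-\nu^2w|_*,\tag{10}$$
$$|w_F(\theta,\xi)-w_F(\theta',\xi)|_\circ\le CR\|\theta-\theta'\|,\tag{11}$$
$$\|\nabla_\theta F(z)-\nabla_\theta F(z')\|\le CR\,D(z,z').\tag{12}$$

The second lemma gains a factor $R$ over (12) for the remainder. This allows rounds of length $\eta/R$, although $\Phi$ is only $O(R^2)$-smooth.

**Lemma 2.** For $z,z'\in Z$ and $D=D(z,z')$,
$$\frac1m\sum_i\|\nabla_\theta E_i(z)-\nabla_\theta E_i(z')\|^2\le CD^2,\tag{13}$$
$$\max_i\|\nabla_wE_i(z)-\nabla_wE_i(z')\|\le\frac{C\tau D}R,\qquad\|\nabla_wE(z)\|\le\frac{C\tau^2}R,\tag{14}$$
$$|\nabla_wE(z)-\nabla_wE(z')|_*\le\frac{C\tau D}R.\tag{15}$$

Define the estimation errors
$$\zeta_k=p_k-\nabla_\theta E(z_k),\qquad\xi_k=q_k-\nabla_wE(z_k),$$
where $E$ refers to the anchor of round $k$. This agrees with the notation of Algorithm 1. The third lemma shows that the model tracks the *perturbed* objective $\Phi(\cdot,\xi_k)$.

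**Lemma 3.** Let $c$ be small enough. In every round, $z_k\in Z$, and $q_k,\xi_k$ lie in $U$ and have norm at most $2/R$. If $\theta\in\Theta$, $\|\theta-\theta_k\|\le t$ and $\hat z=(\theta,w_{\hat{\mathcal L}}(\theta,q_k))$, then
$$D(\hat z,z_k)\le CRt,\tag{16}$$
$$\|\nabla M_k(\theta)-\nabla_\theta\Phi(\theta,\xi_k)-\zeta_k\|\le CRt.\tag{17}$$

**Lemma 4.** Let $c$ be small enough. Step 1 ends after finitely many repetitions, and
$$\Phi(\theta_{k+1},\xi_k)\le\Phi(\theta_k,\xi_k)-\frac{\eta t}4\mathbf 1\{\text{round $k$ is long}\}+t\|\zeta_k\|+CRt^2.\tag{18}$$
If round $k$ is short, $\|\zeta_k\|\le\eta$ and $\|\xi_k\|\le2\nu$, then the algorithm returns in that round.

It remains to control the changes in $\xi_k$. Resetting $\xi_k$ at every checkpoint could raise $\Phi$ by order $R\|\xi_k\|$ each time. A perturbation of norm $O(\nu)$, however, is harmless for the dual residual, so we can keep it. The sampled increments are centered and affect $\Phi$ only at second order in expectation. The cost of clipping is paid by adding $(3R/\nu)\|\xi\|^2$ to the potential. Appendix E gives the details.

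## 4 Conclusion

Stationary points of the primal-dual policy evaluation problem can be found without strong concavity and without assuming bounded iterates. When Hessian calls are allowed and $m\le1/\epsilon$, our dimension-free bound is optimal. We do not know the optimal rate for $m\gg1/\epsilon$, or the optimal dimension-free rate with gradient calls only.

## References

[1] H.-T. Wai, M. Hong, Z. Yang, Z. Wang, K. Tang. Variance reduced policy evaluation with smooth function approximation. NeurIPS, 2019.

[2] H. Maei, C. Szepesvári, S. Bhatnagar, D. Precup, D. Silver, R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. NeurIPS, 2009.

[3] S. Qiu, Z. Yang, X. Wei, J. Ye, Z. Wang. Single-timescale stochastic nonconvex-concave optimization for smooth nonlinear TD learning. arXiv:2008.10103.

[4] H. Na, D. Lee. R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.

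[5] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

[6] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[7] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

[8] Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.

[9] M. Khan, Y. Xu. A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka–Łojasiewicz property. arXiv:2602.20357.

[10] W. Wu et al. Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991.

[11] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

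[12] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[13] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

[14] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[15] G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal., 1973.

[16] S. Ghiassian, A. Patterson, S. Garg, D. Gupta, A. White, M. White. Gradient temporal-difference learning with regularized corrections. arXiv:2007.00611.

[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[18] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

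[19] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

## A Proof of Lemma 1

**Lemma.** For $\theta\in B$ and $\xi\in U$ with $\|\xi\|\le2/R$, we have $(\theta,w_F(\theta,\xi))\in Z$, and (10)–(12) hold.

*Proof.* We write the proof for $F=\mathcal L$. It applies unchanged to $\hat{\mathcal L}$, because it uses only the following properties on $B$, which $(\hat\delta_i,\hat g_i)$ share with $(\delta_i,g_i)$:

- $|\delta_i|\le\frac54$ and $\|g_i\|\le1$.
- $g_i$ is $\frac12$-Lipschitz. The function $\delta_i$, its gradient and the Jacobian of $g_i$ are $1$-Lipschitz.
- $g_i(\theta)\in U$. For $\hat g_i$, this holds because $H_i(\tilde\theta)(\theta-\tilde\theta)$ is a limit of difference quotients of $g_i$ inside $\Theta$.

For $a\in\mathbb R^m$, put $\|a\|_m^2=\frac1m\sum_ia_i^2$. For $v\in U$, let $|v|_\theta^2=\|(g_i(\theta)^\top v)_i\|_m^2+\nu^2\|v\|^2$. The triangle inequality and (9) give
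$$\big||v|_\theta-|v|_\circ\big|\le\frac{\tau}{2R}\|v\|\le\tfrac18|v|_\circ.\tag{19}$$
In particular, by Cauchy–Schwarz,
$$\Big|\frac1m\sum_ia_ig_i(\theta)\Big|_*\le\tfrac98\|a\|_m.\tag{20}$$

The maximizer $v=w_F(\theta,\xi)$ satisfies $\nu^2v=\frac1m\sum_i\rho_ig_i+\xi$, so $v\in U$. Taking the inner product with $v$ gives
$$|v|_\theta^2=\frac1m\sum_i\delta_ig_i^\top v+\langle\xi,v\rangle\le\tfrac54|v|_\theta+2|v|_\circ.$$
By (19), $|v|_\circ\le\frac87(\frac54+\frac{16}7)<5$. This proves membership in $Z$. Also by (19), the objective in (6) is $\frac12$-strongly concave on $U$ in the norm $|\cdot|_\circ$. This proves (10).

Write $\Delta f=f(z)-f(z')$ and $D=D(z,z')$. On $Z$ we have
$$\|w\|\le5R,\qquad\|\Delta\theta\|\le D/R,\qquad\|\Delta w\|\le RD.\tag{21}$$
We use the identities
$$\Delta\rho_i=\Delta\delta_i-(\Delta g_i)^\top w'-g_i(\theta)^\top\Delta w,\qquad\nabla_\theta\rho_i=\nabla\delta_i-H_iw.$$
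Together with (19) and (21), they give
$$\|\rho\|_m\lesssim1,\qquad\|\Delta\rho\|_m\lesssim D,\tag{22}$$
$$|\rho_i|+\|\nabla_\theta\rho_i\|\lesssim R,\qquad|\Delta\rho_i|+\|\Delta\nabla_\theta\rho_i\|\lesssim RD.\tag{23}$$
Since $\nabla_\theta F=\frac1m\sum_i(\delta_i\nabla\delta_i-\rho_i\nabla_\theta\rho_i)$, we obtain
$$\|\Delta\nabla_\theta F\|\lesssim D/R+R\|\Delta\rho\|_m+RD\|\rho\|_m\lesssim RD.$$
This is (12).

Finally,
$$\Delta\nabla_wF=\frac1m\sum_i(\Delta\rho_i)g_i(\theta)+\frac1m\sum_i\rho_i(z')\Delta g_i.$$
Apply (20) to the first sum and (9) to the second. By (22), $|\Delta\nabla_wF|_*\lesssim D$. Now take $w=w'=w_F(\theta',\xi)$. Then $\nabla_wF(z)+\xi-\nu^2w=\Delta\nabla_wF$ and $D=R\|\theta-\theta'\|$, so (10) gives (11). ∎

## B Proof of Lemma 2

**Lemma.** The remainders satisfy (13)–(15) on $Z$.

*Proof.* Let $u_i=g_i-\hat g_i$ and $e_i=\rho_i-\hat\rho_i=(\delta_i-\hat\delta_i)-u_i^\top w$. The functions $u_i$ and $\delta_i-\hat\delta_i$ vanish at $\tilde\theta$ together with their first derivatives, and those derivatives are $1$-Lipschitz. On $B$, the functions are therefore $O(\tau^2/R^2)$ and their derivatives are $O(\tau/R)$. With (21), this yields
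$$\begin{aligned}
\|u_i\|&\lesssim\tau^2/R^2,&\qquad\|\Delta u_i\|&\lesssim\tau D/R^2,\\
|e_i|&\lesssim\tau^2/R,&|\Delta e_i|&\lesssim\tau D/R,\\
\|\nabla_\theta e_i\|&\lesssim\tau,&\|\Delta\nabla_\theta e_i\|&\lesssim D.
\end{aligned}\tag{24}$$
Differentiating (2) gives
$$\nabla_\theta E_i=(\delta_i\nabla\delta_i-\hat\delta_i\nabla\hat\delta_i)-\rho_i\nabla_\theta e_i-e_i\nabla_\theta\hat\rho_i,\qquad\nabla_wE_i=\rho_iu_i+e_i\hat g_i.$$
By (23) for $\hat\rho_i$ and by (24),
$$\|\Delta\nabla_\theta E_i\|\lesssim\frac DR+\tau|\Delta\rho_i|+D|\rho_i(z')|+\tau D+\tau^2D.$$
Squaring, averaging and using (22) proves (13).

For the dual gradient, write $\Delta\nabla_wE_i=(\Delta e_i)\hat g_i(\theta)+y_i$, where $y_i=\Delta(\rho_iu_i)+e_i(z')\Delta\hat g_i\in U$. By (24),
$$\|y_i\|\lesssim\frac\tau{R^2}\big(|\Delta\rho_i|+D|\rho_i(z')|+D\big).$$
The pointwise bounds (23) and (24) now give the first part of (14). The second part follows by taking $z'=(\tilde\theta,w)$, for which $\nabla_wE(z')=0$ and $D\le\tau$.

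The averaged bounds (22) give $\|\frac1m\sum_iy_i\|\lesssim\tau D/R^2$. By (9), this average has dual norm $O(\tau D/R)$. By (20) and (24), so does $\frac1m\sum_i(\Delta e_i)\hat g_i(\theta)$. This proves (15). ∎

## C Proof of Lemma 3

**Lemma.** In every round, $z_k\in Z$, the vectors $q_k,\xi_k\in U$ have norm at most $2/R$, and (16)–(17) hold.

*Proof.* Every $\nabla_wE_i$ takes values in $U$, so $q_k,\xi_k\in U$. Let $C_1$ be the constant in (14). Let $j_k<T$ be the number of sampling steps since the last Refresh. We prove by induction that
$$z_k\in Z,\qquad\|\nabla_w\hat{\mathcal L}(z_k)+q_k-\nu^2w_k\|\le t,\qquad\|q_k\|\le\nu+\frac{C_1\tau^2}R+j_kt.\tag{25}$$

After a Refresh we have $\|\xi_k\|\le\nu\le1/R$. The first claim then follows from Lemma 1. The vector in the second claim is zero, and the third claim follows from (14).

Suppose that (25) holds in round $k$. By (14), both $\|q_k\|$ and $\|\xi_k\|$ are at most $(1+2C_1\tau^2+\tau)/R$. This is at most $2/R$ for small $c$. By (9) and (10),
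$$|w_k-w_{\hat{\mathcal L}}(\theta_k,q_k)|_\circ\le2Rt.$$
Together with (11), this proves (16).

If a sampling step follows, then $z_{k+1}\in Z$ by Lemma 1. By (14) and (16), $\|q_{k+1}-q_k\|\le C\tau t\le t$ for small $c$. Since $\nabla_w\hat{\mathcal L}(z_{k+1})+q_k-\nu^2w_{k+1}=0$, all of (25) holds in round $k+1$. This completes the induction.

To prove (17), write $\hat z=(\theta,\hat w)$. Then
$$\nabla M_k(\theta)=p_k+\nabla_\theta\hat{\mathcal L}(\hat z)=\zeta_k+\nabla_\theta\mathcal L(\hat z)+\big[\nabla_\theta E(z_k)-\nabla_\theta E(\hat z)\big].$$
The bracket is $O(Rt)$ by (13) and (16). The optimality condition for $\hat w$ gives
$$\nabla_w\mathcal L(\hat z)+\xi_k-\nu^2\hat w=\nabla_wE(\hat z)-\nabla_wE(z_k).$$
By (15) and (16), the right side has dual norm $O(\tau t)$. Hence (10) gives $|\hat w-w_{\mathcal L}(\theta,\xi_k)|_\circ\lesssim\tau t$. By (12),
$$\|\nabla_\theta\mathcal L(\hat z)-\nabla_\theta\Phi(\theta,\xi_k)\|\lesssim R\tau t.$$
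This proves (17). ∎

## D Proof of Lemma 4

**Lemma.** Step 1 is finite and satisfies (18). A short round with $\|\zeta_k\|\le\eta$ and $\|\xi_k\|\le2\nu$ ends the algorithm.

*Proof.* By Lemmas 1 and 3, $\nabla M_k$ is $CR^2$-Lipschitz on $B$. For small $c$, this constant is at most $1/\alpha$. The projection inequality gives $\langle\nabla M_k(x),x^+-x\rangle\le-\|x^+-x\|^2/\alpha$. Hence every $y\in[x,x^+]\cap B$ satisfies
$$M_k(y)\le M_k(x)-\frac{\|x^+-x\|}{2\alpha}\,\|y-x\|.\tag{26}$$

Every move except possibly the last has $\|x^+-x\|>\alpha\eta$. Such a move lowers $M_k$ by at least $\eta/2$ per unit length. Since $M_k$ is bounded on $B$, Step 1 is finite.

In a long round, the total length of the moves is at least $t$. A last move with $\|x^+-x\|\le\alpha\eta$ has length at most $t/2$. So $M_k$ falls by at least $\eta t/4$ in a long round. By (26), it does not increase in a short round. Integrating (17) along $[\theta_k,\theta_{k+1}]$ now proves (18).

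In a short round,
$$\|\nabla M_k(x^+)+\mathbf n_k\|\le\|\nabla M_k(x^+)-\nabla M_k(x)\|+\|x-x^+\|/\alpha\le2\eta.$$
Since $\nabla_\theta\mathcal L(\theta_{k+1},\bar w)=\nabla_\theta\Phi(\theta_{k+1},\xi_k)$, inequality (17) gives
$$\|\nabla_\theta\mathcal L(\theta_{k+1},\bar w)+\mathbf n_k\|\le2\eta+\|\zeta_k\|+Cc\eta.$$
This is at most $4\eta$ when $\|\zeta_k\|\le\eta$ and $c$ is small. ∎

## E Proof of Theorem 1

We prove the following statement for general tolerances.

**Theorem.** Under Assumption 1 and (3)–(5), with $c$ small enough, Algorithm 1 stops almost surely and its output satisfies $\mathcal G_0\le16\eta^2+49\nu^2$. In expectation, it makes $O(Q_H)$ Hessian calls and $O(\sqrt mR/\eta^2+Q_H)$ gradient calls, where
$$Q_H=\frac{mR}\eta+\frac{m^{3/4}R}{\eta\sqrt\nu}.\tag{27}$$

*Proof.* **Accuracy.** The return test bounds the primal residual by $4\eta$. Also, $\nabla_w\mathcal L(\theta_{k+1},\bar w)=\nu^2\bar w-\xi_k$ and $\nu\|\bar w\|\le|\bar w|_\circ\le5$. The dual residual is therefore at most $7\nu$.

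**Estimation errors.** Let $K\le\infty$ be the number of rounds executed. Fix $N\in\mathbb N$, and put $K_N=\min\{K,N\}$ and $\bar K=\mathbb EK_N$. If the algorithm returns in round $k$, define $\zeta_{k+1}=0$ and let $\xi_{k+1}$ be the clipped $\xi_k$, as at any other checkpoint.

Whether round $k$ is executed, its type, and the point $\theta_{k+1}$ are determined by earlier samples. In a sampling step, so is $w_{k+1}$. The increments of $\zeta_k$ and $\xi_k$ in a sampling step are therefore conditionally centered. By (13), (14) and (16), their conditional second moments are at most
$$v_\zeta=\frac{Cc^2\eta^2}b,\qquad v_\xi=C\nu t^2.\tag{28}$$
For the second bound, (14) first gives $C\tau^2t^2/b$. Sampling occurs only if $T>1$, and then $\tau^2\le b\nu$ by (5).

Let $a_k=\mathbb E[\|\zeta_k\|^2\mathbf 1\{k<K\}]$. Then $a_k=0$ when $b$ divides $k$, and $a_{k+1}\le a_k+v_\zeta\mathbb P(k<K)$. Thus $\sum_{k<N}a_k\le bv_\zeta\bar K$. By Cauchy–Schwarz,
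$$\mathbb E\sum_{k<K_N}\|\zeta_k\|\le Cc\eta\bar K.\tag{29}$$

**Short rounds.** Let $S$ count the short rounds among the first $K_N$ rounds. Let $S_1$ count those with $\|\zeta_k\|>\eta$, and $S_2$ those with $\|\xi_k\|>2\nu$. By Lemma 4, $S\le1+S_1+S_2$.

A checkpoint increases neither $\|\zeta\|^2$ nor $\|\xi\|^2$. A round counted by $S_1$ lowers the first by at least $\eta^2$. A round counted by $S_2$ lowers the second by at least $3\nu^2$. Both errors start at zero, so telescoping gives
$$\eta^2\,\mathbb ES_1\le v_\zeta\bar K,\qquad3\nu^2\,\mathbb ES_2\le v_\xi\bar K.$$
By (4) and (5), $t^2/\nu=c^2\eta^2/(\nu R^2)\le c^2\eta\le c^2/T$. Consequently,
$$\mathbb ES\le1+Cc^2\Big(\frac1b+\frac1T\Big)\bar K.\tag{30}$$

**The potential.** Define
$$\Psi(\theta,\xi)=\Phi(\theta,\xi)+\frac{3R}\nu\|\xi\|^2.$$
Taking $w=0$ in (6) shows that $\Psi\ge0$. By (2), $\Psi(\theta_0,0)\le\frac12$.

Clipping does not increase $\Psi$. Indeed, suppose that $\|\xi_k\|=\nu+a$ with $a>0$. By Lemma 1 and (9), $\|\nabla_\xi\Phi\|\le5R$ on the segment from $\xi_k$ to $\xi_{k+1}$. So $\Phi$ rises by at most $5Ra$, while the quadratic term falls by at least $(3R/\nu)\cdot2\nu a=6Ra$.

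On $U$, the function $\Psi(\theta,\cdot)$ is quadratic, with Hessian
$$(G(\theta)+\nu^2I)^{-1}+\frac{6R}\nu I\preceq\Big(R^2+\frac{6R}\nu\Big)I\preceq\frac{7R}\nu I.$$
By (28), a sampling step raises $\Psi(\theta_{k+1},\cdot)$ by at most $CRt^2$ in conditional expectation.

We now sum (18) and use (29) together with $Rt=c\eta$. This gives
$$0\le\mathbb E\Psi(\theta_{K_N},\xi_{K_N})\le\frac12-\frac{\eta t}4(\bar K-\mathbb ES)+Cc\eta t\bar K.$$
By (30), $(1-Cc)\bar K\le1+2/(\eta t)$. Choose $c$ so that $Cc\le\frac12$, and let $N\to\infty$. We obtain
$$\mathbb EK\le2+\frac{4R}{c\eta^2}.\tag{31}$$
In particular, the algorithm stops almost surely.

**Counting calls.** The expected number of Hessian calls is at most $m(1+\mathbb EK/T)$. A sampling step costs $2b$ gradient calls and a checkpoint costs $O(m)$. By (30), the expected number of checkpoints is $O(1+(1/b+1/T)\mathbb EK)$. Finally, (5) gives $1/T\le2\eta(1+(b\nu)^{-1/2})$. Substituting (31) proves both counts. ∎

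For Theorem 1, take $\eta=\nu=\sqrt\epsilon/9$. Then $\mathcal G_0\le65\epsilon/81$ and $R=O((\mu+\epsilon)^{-1/2})$, so (27) gives (8). The term $m^{3/4}\epsilon^{-3/4}$ is the geometric mean of $\sqrt m/\epsilon$ and $m/\sqrt\epsilon$, which gives (7).

### E.1 Proof of Corollary 1

Here $U=\mathbb R^d$. Take $\nu=\mu\eta$. Then $R=\mu^{-1/2}$ and $\nu R^2=\eta$, so (4) holds.

Let $(\theta,\bar w)$ be the output, returned in round $k$. Let $w^*$ maximize $\mathcal L(\theta,\cdot)$, so that $\nabla J(\theta)=\nabla_\theta\mathcal L(\theta,w^*)$. The vector $(g_i^\top w^*)_i$ is an orthogonal projection of $(\delta_i)_i$. Hence $\|w^*\|\le R$ and $\|\nu^2w^*\|\le\nu$.

Since $w^*=w_{\mathcal L}(\theta,\nu^2w^*)$, Lemma 1 shows that $(\theta,w^*)\in Z$. By (10),
$$|w^*-\bar w|_\circ\le2|\xi_k-\nu^2w^*|_*\le6R\nu.$$
By (12), $\|\nabla J(\theta)-\nabla_\theta\mathcal L(\theta,\bar w)\|\le CR^2\nu=C\eta$. Therefore
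$$\operatorname{dist}(0,\nabla J(\theta)+N_\Theta(\theta))\le(C+4)\eta.$$
Setting $\eta=\sqrt\epsilon/(C+4)$ in the counts above proves the corollary. ∎

### E.2 Conditions on $c$

Smallness of $c$ was used twice in Appendix C, twice in Appendix D, and once before (31). Each condition is implied by an inequality $Cc\le1$, with $C$ universal and independent of $c\le\frac14$. One universal value of $c$ therefore satisfies all five.

## F Proof of Theorem 2

**Theorem.** In the parameter range of Theorem 2, $c_0\sqrt m/(\epsilon\sqrt{\mu+\epsilon})$ calls do not suffice to find an $\epsilon$-stationary point with probability above $1/10$ on every instance.

Auxiliary notation in this appendix is local. We first choose a small universal $c_1\le1/400$, then set $c_2=(c_1/1000)^2$, and finally choose $c_0$ small in terms of $c_2$. Constants $C$ do not depend on these choices. Put
$$n=\lfloor m/2\rfloor,\qquad\sigma=100\sqrt{\mu+\epsilon},\qquad K=\Big\lfloor\frac{c_2}{\sigma\sqrt n\,\epsilon}\Big\rfloor,\qquad\ell^2=\frac{\sigma\sqrt n}K.$$
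The hypotheses give $\sigma\sqrt n\,\epsilon\le100c_0$ and $\sigma^2n\epsilon\le10^4c_0$. For small $c_0$, it follows that
$$\sigma\le\tfrac14,\qquad K\ge\max\Big\{1,\frac{c_2}{2\sigma\sqrt n\,\epsilon}\Big\},\qquad\ell\le1,\qquad(K\ell)^2\le\frac{c_2}\epsilon.\tag{32}$$

### F.1 The Instance

Let $N$ be a large multiple of $n$, fixed in Section F.3. Split $\{1,\dots,N\}$ into equal groups $I_1,\dots,I_n$. The parameter is $\theta=(x,y)$, where $x=(x_1,\dots,x_K)$ with $x_j\in\mathbb R^N$, and $y\in\mathbb R$. Set
$$\Theta=[-\ell/\sqrt N,\ \ell/\sqrt N]^{NK}\times\{0\}.$$
For sign vectors $\omega_1,\dots,\omega_K\in\{\pm1\}^N$, define $u_0=1$ and
$$u_j=\frac{\langle\omega_j,x_j\rangle}{\ell\sqrt N},\qquad u_{ji}=\frac n{\ell\sqrt N}\sum_{l\in I_i}\omega_{jl}x_{jl}.$$
On $\Theta$ these numbers lie in $[-1,1]$, and $u_j=\frac1n\sum_iu_{ji}$. The vectors $\nabla u_j$ are orthogonal with norm $1/\ell$. For fixed $j$, the vectors $\nabla u_{ji}$ are orthogonal with norm $\sqrt n/\ell$.

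Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Let $\chi(u)=\psi(u+\frac14)$. Define
$$F=-\sum_{j=1}^K\psi(u_{j-1})(1+u_j),\qquad\pi_j=\psi(u_{j-1})\Big[1-\psi\Big(\sum_{l\ge j}\chi(u_l)^2\Big)\Big],$$
$$W_i=-\sum_{j=1}^K\pi_j(u_{ji}-u_j),\qquad f_i=F+W_i,\qquad a_i=\sigma\Big(1+\frac{c_1f_i}K\Big).$$
Take $m+1$ distinct states. For $i\le n$, set $V_\theta(s_{2i})=y\,a_i(x)$ and $r_{2i}=1$. Every other state has $V_\theta=\sigma y$, and every other reward is zero.

We verify the assumptions. The support of $\pi_j$ lies in the closed set where $u_{j-1}\ge\frac12$ and $\sum_{l\ge j}\chi(u_l)^2\le\frac34$. These sets are pairwise disjoint, because $u_{j-1}\ge\frac12$ implies $\chi(u_{j-1})=1$.

On the $j$-th set, the sum $\sum_{l\ge j}\chi(u_l)^2$ has a bounded gradient and a bounded diagonal Hessian in the variables $u$. Hence $\|\nabla\pi_j\|\lesssim1/\ell$ and $\|\nabla^2\pi_j\|\lesssim1/\ell^2$. In the variables $u$, the function $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. On $\Theta$, we conclude that
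$$|W_i|\le2,\qquad|f_i|\le4K,\qquad\|\nabla f_i\|\lesssim\frac{\sqrt K+\sqrt n}\ell,\qquad\|\nabla^2f_i\|\lesssim\frac{\sqrt n}{\ell^2}.$$
By the definition of $\ell$ and by (32),
$$|a_i/\sigma-1|\le0.01,\qquad\|\nabla a_i\|\lesssim c_1(\sqrt\sigma+\ell)\lesssim c_1,\qquad\|\nabla^2a_i\|\lesssim c_1.\tag{33}$$

On $\Theta$, all values vanish, so each $\delta_i$ equals its reward. Moreover,
$$\nabla V_\theta(s_{2i})=\begin{pmatrix}0\\a_i\end{pmatrix},\qquad\nabla^2V_\theta(s_{2i})=\begin{pmatrix}0&\nabla a_i\\\nabla a_i^\top&0\end{pmatrix}.$$
Assumption 1 follows from (33) for small $c_1$. The space $U$ is the $y$-axis, and $G_{yy}\ge(0.99\sigma)^2\ge\mu$. So (3) holds as well.

### F.2 Auxiliary Lemma

**Lemma 5.** If $\theta\in\Theta$ and $u_K<\frac14$, then $\mathcal G_\beta(\theta,w)>\epsilon$ for all $w\in\mathbb R^d$ and $0\le\beta\le\sqrt{\mu+\epsilon}$.

*Proof.* Since $\mathcal G_0\ge\mathcal G_\beta$, it suffices to treat $\beta>0$. Let $v$ be the last coordinate of $w$, and let $\bar a=\frac1n\sum_ia_i$. We may assume that
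$$|\partial_v\mathcal L|=\Big|\frac nm\bar a-vG_{yy}\Big|\le\sqrt\epsilon\le\frac\sigma{100}.$$
As $n/m\in[\frac13,\frac12]$, (33) then gives $\sigma v\in[\frac14,\frac35]$ and $1-v\bar a\in[\frac13,1]$.

Using $\sum_iW_i=0$, we compute
$$\nabla_x\mathcal L=\frac vm\sum_{i=1}^n(1-va_i)\nabla a_i=\frac{c_1}K(A\nabla F-e),$$
where
$$A=\frac nm\,\sigma v(1-v\bar a)\in\Big[\frac1{36},1\Big],\qquad e=\frac{c_1(\sigma v)^2}{Km}\sum_{i=1}^nW_i\nabla W_i.$$
On the support of $\pi_j$, the vector $\nabla W_i$ equals $-\pi_j\nabla u_{ji}$ plus a vector of norm $O(1/\ell)$. Orthogonality gives $\|\frac1n\sum_iW_i\nabla u_{ji}\|\le2/\ell$. Outside all these supports, $e=0$. Thus $\|e\|\le Cc_1/\ell$.

Let $j\ge1$ be the first index with $u_j<\frac34$. Then $\psi(u_{j-1})=1$. Since $\psi'\ge0$ and all $1+u_l\ge0$, we have $\partial F/\partial u_j\le-1$.

Put $g=\nabla_{x_j}\mathcal L$ and $x_j'=\ell\omega_j/\sqrt N$. The point $x_j'$ is feasible for block $j$ and has $u_j=1$. The box of this block has diameter $2\ell$. For small $c_1$,
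$$\langle g,x_j-x_j'\rangle\ge\frac{c_1}K\Big(\frac1{144}-2Cc_1\Big)\ge\frac{c_1}{200K},\qquad\|g\|\le\frac1{K\ell}.$$

Let $x_j^+$ be the projection of $x_j-\beta g$ onto the box of block $j$, and put $\Gamma=(x_j-x_j^+)/\beta$. The projection inequality gives $\langle g,x_j^+-x_j'\rangle\le\langle\Gamma,x_j^+-x_j'\rangle$. Also, $\beta\|g\|\le\sigma\sqrt n/(K\ell)=\ell$. Hence
$$\frac{c_1}{200K}\le\langle g,x_j-x_j'\rangle\le(\beta\|g\|+2\ell)\|\Gamma\|\le3\ell\|\Gamma\|.$$
Since $\Theta$ is a product, $\mathcal G_\beta\ge\|\Gamma\|^2$. By (32), $\|\Gamma\|^2\ge c_1^2\epsilon/(600^2c_2)>\epsilon$. ∎

### F.3 Counting the Calls

Let $q=\lceil n/8\rceil$. By (32) and $n\ge m/3$, the budget in Theorem 2 is less than $qK$ when $c_0$ is small. Adding dummy calls if necessary, assume that the algorithm makes exactly $qK-1$ calls. Regard its output as point number $qK$. Fix its random seed, and draw all signs independently and uniformly.

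Let $f_i^{(j)}$ be obtained from $f_i$ by replacing $\psi(u_l)$ and $\chi(u_l)$ with zero for all $l\ge j$. It has two properties.

1. It agrees with $f_i$ near every point at which $u_l<\frac14$ for all $l\ge j$.
2. It depends only on $\omega_1,\dots,\omega_{j-1}$ and on the signs of $\omega_j$ in $I_i$. Indeed, the terms of $F$ and $W_i$ with index above $j$ vanish. Also, $\pi_j$ becomes $\psi(u_{j-1})$, so the two terms with index $j$ add up to $-\psi(u_{j-1})(1+u_{ji})$.

Consider a simulated run that answers call $h$ using $f_i^{(j)}$ in place of $f_i$, with $j=\lceil h/q\rceil$. A call involves two consecutive states, and hence at most one of the functions $f_i$.

Expose the signs as the simulation needs them, and expose all of $\omega_j$ after call $jq$. When point $h$ is chosen, at most $q-1<n/8$ groups of block $j=\lceil h/q\rceil$ have been exposed, and no signs of later blocks. Conditionally on the exposed signs, point $h$ is fixed and the remaining signs are independent and uniform.

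Fix $l\ge j$. At point $h$, the exposed signs contribute less than $\frac18$ to $u_l$. The rest of $u_l$ is a sum of at most $N$ independent signs with coefficients of magnitude at most $1/N$. By Hoeffding's inequality,
$$\mathbb P\big(u_l\ge\tfrac14\big)\le e^{-N/128}.$$

Choose $N$ so that $qK^2e^{-N/128}\le\frac1{10}$. With probability at least $\frac9{10}$, every point $h\le qK$ then satisfies $u_l<\frac14$ for all $l\ge\lceil h/q\rceil$. On this event, property 1 and induction on $h$ show that the simulated run coincides with the true run. The output has $u_K<\frac14$, so Lemma 5 applies.

Averaging over the seed shows that some fixed choice of signs makes the algorithm fail with probability at least $\frac9{10}$. This proves Theorem 2. ∎
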